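# A Short Proof of Convergence for Iteratively Re-weighted Least Squares in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Babadi, Ba, Purdon and Brown for the IRLS(ν, ε) algorithms, for all 0 < ν ≤ 1, all ε > 0 and every non-empty closed convex constraint set. The proof uses one inequality containing a free feasible point. Two choices of that point give the theorem, and they also cover a smoothing parameter that decreases to zero. For ν = 1, a third choice gives exponential convergence to the minimizer from any starting point, with no assumption on the measurement matrix. This implies the same authors' theorem on the rate of convergence. Finally, we show that their stability bound is false as stated, and we prove a corrected bound with a sharp exponent.

## I. Introduction

Iteratively re-weighted least squares (IRLS) recovers a sparse signal by solving a sequence of weighted least-squares problems. Daubechies et al. [1] analyzed it for noiseless compressive sampling (CS), and Babadi et al. [2] treated noisy observations. We take the main theorem of [2] to be its convergence theorem (Theorem 3): the iterates are bounded, their increments vanish, and their limit points are stationary for a smoothed ℓ_ν objective. It is accompanied by a stability bound (Theorem 4) and a rate of convergence for ν = 1 (Theorem 6).

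The proof in [2] adapts two lemmas of [1], establishes the continuity of the iteration map in an appendix, and appeals to Expectation-Maximization (EM) theory. We know of two shorter routes. Aravkin et al. [3, Lemma III.3 and Theorem III.5], working with ν = 1 and affine constraints, first show that the increments vanish. They then use this to transfer the optimality condition from each iterate to its predecessor. Razaviyayn et al. [4, Theorem 1] obtain stationarity for general majorization algorithms by passing to the limit in a chain of inequalities. To compare consecutive iterates, they extract further subsequences and invoke the uniqueness of a limiting minimizer [4, proof of Theorem 2].

In this work, we obtain both conclusions from a single inequality, so that neither the transfer nor the further extraction is needed. Its ingredients are classical. It is a three-point inequality of the kind used for proximal methods [5] and Weiszfeld's method [6]. One special case is the descent estimate of [1], [3], and our passage to the limit is that of [4, Theorem 1]. Compared with these two routes, the saving in the qualitative theorem is one step of an already short argument. The saving is larger for the rate, where the same inequality replaces the local analysis of [1], [2] and all of its hypotheses.

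Section II defines the algorithm and proves the inequality, and Section III proves the main theorem. Sections IV and V treat stability and the rate, and Section VI concludes. No proof depends on a cited result.

## II. Iteratively Re-weighted Least Squares

### A. Definition

Let $\mathcal C\subseteq\mathbb R^M$ be non-empty, closed and convex. In noisy CS one observes $b=Ax+n$, where $A\in\mathbb R^{N\times M}$, $x$ is $s$-sparse and $\|n\|_2\le\eta$, and one takes

$$\mathcal C=\{y:\|b-Ay\|_2\le\eta\}.\tag{1}$$

Fix $0<\nu\le1$ and $\varepsilon>0$, and set

$$r_i(z):=(\varepsilon^2+z_i^2)^{1/2},\qquad f_\nu(z):=\sum_{i=1}^M r_i(z)^\nu,\qquad w_i(z):=r_i(z)^{\nu-2}.$$

Write $\langle u,v\rangle_w:=\sum_iw_iu_iv_i$ and $\|u\|_w^2:=\langle u,u\rangle_w$. Then

$$\langle\nabla f_\nu(z),v\rangle=\nu\langle z,v\rangle_{w(z)}.\tag{2}$$

A point $u\in\mathcal C$ is *stationary* if $\langle\nabla f_\nu(u),y-u\rangle\ge0$ for all $y\in\mathcal C$.

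**Definition 1.** Let $\mathcal M(z)$ be the unique point of $\mathcal C$ that minimizes $\|\cdot\|_{w(z)}$. The IRLS(ν, ε) iterates are $x^{(\ell+1)}:=\mathcal M(x^{(\ell)})$, with $x^{(0)}\in\mathcal C$.

The first-order condition for $z^+=\mathcal M(z)$ is

$$\langle z^+,y-z^+\rangle_{w(z)}\ge0\qquad\text{for all }y\in\mathcal C.\tag{3}$$

### B. A three-point inequality

**Proposition 2.** *Let $z\in\mathbb R^M$, $z^+=\mathcal M(z)$ and $w=w(z)$. For every $y\in\mathcal C$,*

$$\|z\|_w^2-\|y\|_w^2+\|y-z^+\|_w^2\ \le\ \frac2\nu\big(f_\nu(z)-f_\nu(z^+)\big).\tag{4}$$

**Proof.** The left side equals $\|z\|_w^2-\|z^+\|_w^2-2\langle z^+,y-z^+\rangle_w$, which is at most $\|z\|_w^2-\|z^+\|_w^2$ by (3). The concave function $a\mapsto(\varepsilon^2+a)^{\nu/2}$ lies below its tangent at $a=z_i^2$, so

$$w_i\big(z_i^2-(z_i^+)^2\big)\le\frac2\nu\big(r_i(z)^\nu-r_i(z^+)^\nu\big).$$

Sum over $i$. ∎

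## III. Convergence

### A. The main theorem

**Theorem 3 (Convergence of the iterates; [2, Theorem 3]).** *For every $x^{(0)}\in\mathcal C$:*

*(i) the sequence $x^{(\ell)}$ is bounded and $\|x^{(\ell)}-x^{(\ell+1)}\|_2\to0$;*

*(ii) each of its limit points is a fixed point of $\mathcal M$;*

*(iii) each of its limit points is stationary for $f_\nu$ over $\mathcal C$;*

*(iv) $f_\nu(x^{(\ell)})$ converges monotonically to $f_\nu(x^*)$ for some stationary point $x^*$.*

**Proof.** Apply (4) with $z=x^{(\ell)}$, and call its right side $d_\ell$.

First take $y=x^{(\ell)}$. This gives $\|x^{(\ell)}-x^{(\ell+1)}\|^2_{w(x^{(\ell)})}\le d_\ell$, so $f_\nu(x^{(\ell)})$ is non-increasing. With $B:=f_\nu(x^{(0)})^{1/\nu}$, it follows that $\sum_\ell d_\ell\le2B^\nu/\nu$ and $|x_i^{(\ell)}|\le r_i(x^{(\ell)})\le B$. All weights are therefore at least $B^{\nu-2}$, and

$$\sum_\ell\|x^{(\ell)}-x^{(\ell+1)}\|_2^2\le 2B^2/\nu.$$

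This proves (i).

Next fix any $y\in\mathcal C$ and drop the third term of (4):

$$\|x^{(\ell)}\|^2_{w(x^{(\ell)})}\le\|y\|^2_{w(x^{(\ell)})}+d_\ell.\tag{5}$$

Along a subsequence converging to a limit point $u\in\mathcal C$, this becomes $\|u\|_{w(u)}^2\le\|y\|^2_{w(u)}$. Hence $u=\mathcal M(u)$, which is (ii). By (2), condition (3) with $z=z^+=u$ is (iii). A limit point exists by (i), and the monotone sequence $f_\nu(x^{(\ell)})$ converges to the value of $f_\nu$ there. This is (iv). ∎

### B. Discussion

The proof does not use the strict convexity of $\mathcal C$ assumed in [2], and it shows that the increments are square-summable.

It also covers [2, Appendix B], where step $\ell$ uses a parameter $\varepsilon_\ell>0$ and $\varepsilon_\ell\downarrow\bar\varepsilon\ge0$. Let $F_\ell:=\sum_i(\varepsilon_\ell^2+(x_i^{(\ell)})^2)^{\nu/2}$. Lowering ε lowers $f_\nu$, so (4) holds with right side $d_\ell=\frac2\nu(F_\ell-F_{\ell+1})$. Part (i) follows as before.

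For a limit point $u$, let $S:=\{i:\bar\varepsilon^2+u_i^2>0\}$, and let $\mathcal C_S$ consist of the points of $\mathcal C$ supported on $S$. Thus $\mathcal C_S=\mathcal C$ when $\bar\varepsilon>0$. Take $y\in\mathcal C_S$ in (5), discard the non-negative terms with $i\notin S$ on the left, and pass to the limit. This shows that $u$ minimizes $\sum_{i\in S}(\bar\varepsilon^2+u_i^2)^{\nu/2-1}y_i^2$ over $\mathcal C_S$. The first-order condition for this problem says that $u$ is stationary for $\sum_{i\in S}(\bar\varepsilon^2+y_i^2)^{\nu/2}$ over $\mathcal C_S$. By continuity, $F_\ell$ decreases to the value of this function at $u$.

## IV. Stability of IRLS for Noisy CS

Let $\mathcal C$ be given by (1), and let $\bar x$ be a global minimizer of $f_\nu$ over $\mathcal C$. The restricted isometry constant $\delta_j$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $j$-sparse $v$. Theorem 4 of [2] asserts that

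$$\delta_m+(m/s)^{2/\nu-1}\delta_{m+s}<(m/s)^{2/\nu-1}-1\tag{6}$$

implies $\|\bar x-x\|_2^\nu\le C_1\eta^\nu+C_2s^{\nu/2}\varepsilon^\nu$, with constants depending only on $\nu$, $s/m$, $\delta_m$ and $\delta_{m+s}$.

This assertion is false. The cone inequality in its proof [2, Eq. (32)] overlooks the contribution $\varepsilon^\nu$ of each zero coordinate. To remove that contribution, put $\varphi(a):=(\varepsilon^2+a^2)^{\nu/2}-\varepsilon^\nu$. Then

$$\max\{0,|a|^\nu-\varepsilon^\nu\}\le\varphi(a)\le\tfrac12\varepsilon^{\nu-2}a^2.\tag{7}$$

**Proposition 4 (Counterexample).** *Fix ν, ε and η, and let $s=1$, $m=3$. For all large $k$ there are a $(k+1)\times(k+2)$ matrix $A$ with $\delta_3=\delta_4=1/4$ and a 1-sparse $x$ such that (6) holds and, for $b=Ax$,*

$$\|\bar x-x\|_2\ge\frac\varepsilon2\Big(\frac{k}{1800}\Big)^{1/(2-\nu)}.$$

**Proof.** For $(p,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^k$, put $\sigma:=\sum_jv_j$ and

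$$A(p,u,v):=\Big(\frac{\sqrt5}2p,\ u+\frac\sigma{30},\ v-\frac\sigma k\mathbf 1\Big).$$

The range has dimension $k+1$, and we identify it isometrically with $\mathbb R^{k+1}$. If $v$ is 4-sparse and $k\ge900$, the last two blocks differ from $(u,v)$ by a vector of norm

$$|\sigma|\,(1/900+1/k)^{1/2}\le 2\|v\|_2\cdot\sqrt2/30\le\|v\|_2/10.$$

Hence $\delta_3\le\delta_4\le1/4$, with equality because of the first coordinate. Since $3^{2/\nu-1}\ge3$, condition (6) holds.

Let $\lambda:=\varepsilon(k/1800)^{1/(2-\nu)}$ and $x:=(0,\lambda,0)$. The vector $(0,0,\frac{30\lambda}k\mathbf 1)$ has the same image as $x$, so it is feasible. By minimality and (7), the middle coordinate $\bar u$ of $\bar x$ satisfies

$$|\bar u|^\nu-\varepsilon^\nu\le k\,\varphi(30\lambda/k)\le450\,\varepsilon^{\nu-2}\lambda^2/k=\lambda^\nu/4.$$

For large $k$ this gives $|\bar u|^\nu\le\lambda^\nu/2$. Hence $|\bar u|\le\lambda/2$ and $\|\bar x-x\|_2\ge\lambda/2$. ∎

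The bound becomes true once it includes a power of the operator norm $\|A\|$.

**Theorem 5 (Corrected stability bound).** *Under (6), there are constants $C_1,C_2$ depending only on $\nu$, $s/m$, $\delta_m$ and $\delta_{m+s}$ such that*

$$\|\bar x-x\|_2\le C_1\eta+C_2\|A\|^{2/(2-\nu)}\sqrt s\,\varepsilon.$$

The proof is in Appendix A.

**Remark.** The matrices of Proposition 4 have columns of squared norm at most $5/4$, so $\|A\|^2\le\frac54(k+2)$. The exponent $2/(2-\nu)$ therefore cannot be lowered.

## V. Convergence Rate of IRLS

In this section ν = 1. The function $f_1$ is strictly convex and coercive, so it has a unique minimizer $\bar x$ over $\mathcal C$. Put

$$e^{(\ell)}:=x^{(\ell)}-\bar x,\qquad\Delta_\ell:=f_1(x^{(\ell)})-f_1(\bar x),\qquad t:=1-\max_i\frac{|\bar x_i|}{r_i(\bar x)}\in(0,1].$$

### A. Global exponential convergence

Diening et al. [7, Theorem 4.1] proved a contraction of the objective gap for the analogous Kačanov iteration with truncated weights. Kümmerle et al. [8] proved one for noiseless IRLS with adaptive smoothing, under the null space property. From [8] we borrow the idea of testing with a point between the iterate and its target.

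**Theorem 6.** *For every non-empty closed convex $\mathcal C$ and every $\ell\ge0$,*

$$\Delta_{\ell+1}\le\Big(1-\frac t2\Big)\Delta_\ell,\qquad\|e^{(\ell)}\|_1\le\frac{\sqrt2\,f_1(x^{(0)})}t\Big(1-\frac t2\Big)^{\ell/2}.\tag{8}$$

**Proof.** Write $z=x^{(\ell)}$, $e=e^{(\ell)}$, $r_i=r_i(z)$, $\bar r_i=r_i(\bar x)$ and $w_i=1/r_i$. Since $\langle\nabla f_1(\bar x),e\rangle\ge0$ and $|r_i-\bar r_i|\le|e_i|$,

$$\langle z,e\rangle_w\ge\sum_i\Big(\frac{z_i}{r_i}-\frac{\bar x_i}{\bar r_i}\Big)e_i=\sum_iw_ie_i\Big(e_i-\frac{\bar x_i}{\bar r_i}(r_i-\bar r_i)\Big)\ge t\|e\|_w^2.\tag{9}$$

Now take $y=z-te\in\mathcal C$ in (4), drop the third term, and use (9):

$$2(\Delta_\ell-\Delta_{\ell+1})\ge2t\langle z,e\rangle_w-t^2\|e\|_w^2\ge t\langle z,e\rangle_w.\tag{10}$$

By (2) and convexity, $\langle z,e\rangle_w\ge\Delta_\ell$, which proves the first claim. Eqs. (9) and (10) also give $t^2\|e\|_w^2\le2\Delta_\ell$, and the Cauchy–Schwarz inequality gives $\|e\|_1^2\le f_1(z)\|e\|_w^2$. Both $f_1(z)$ and $\Delta_0$ are at most $f_1(x^{(0)})$, so the second claim follows. ∎

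### B. The rate for noisy CS

Let $\mathcal C$ be given by (1), and let $T$ be the support of $x\neq0$. Following [2], suppose that $A$ has the sparse approximation property [9] with constants $D>0$ and $0<\beta<1$:

$$\|v_S\|_2\le D\|Av\|_2+\beta s^{-1/2}\|v_{S^c}\|_1\qquad\text{for all }v\text{ and all }|S|\le s.\tag{11}$$

Suppose also that $\mu:=\beta(1+\beta)/(1-\rho)<1$ for some $\rho<1$, and set

$$R_0:=\frac{4D}{1-\beta}\sqrt s\,\eta+\frac{1+\beta}{1-\beta}M\varepsilon.$$

Under the further hypothesis $\min_{i\in T}|x_i|>R_0$, Theorem 6 of [2] states that

$$\|e^{(\ell+1)}\|_1\le\mu\|e^{(\ell)}\|_1+R_1\tag{12}$$

for all $\ell$ beyond some finite $\ell_0$, where

$$R_1=(1+\beta)\Big(\frac\beta{1-\rho}+\gamma_0\frac{1-\rho}\beta\Big)R_0+\frac{4\beta+2}\beta D\sqrt s\,\eta+\frac{\beta M\varepsilon}{1-\rho}\tag{13}$$

and $\gamma_0$ is an upper bound for $\|e^{(\ell+1)}\|_\infty/\varepsilon$ over $\ell>\ell_0$.

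**Corollary 7 (contains [2, Theorem 6]).** *Without any hypothesis on $\min_{i\in T}|x_i|$, inequality (12) holds:*

*(a) with any $R_1>0$, for all $\ell\ge\frac4t\ln\big(\sqrt2f_1(x^{(0)})/(tR_1)\big)$;*

*(b) with $R_1$ given by (13), for any choice of $\ell_0$ and all $\ell>\ell_0$.*

**Proof.** In case (a), Eq. (8) and $1-t/2\le\exp(-t/2)$ give $\|e^{(\ell+1)}\|_1\le R_1$. In case (b), a finite $\gamma_0$ exists by (8). Since $(1+\beta)(1-\rho)/\beta=(1+\beta)^2/\mu>1$ and $R_0\ge M\varepsilon$,

$$R_1\ge\gamma_0M\varepsilon\ge M\|e^{(\ell+1)}\|_\infty\ge\|e^{(\ell+1)}\|_1.\qquad∎$$

### C. Discussion

Part (b) is so short because the constant (13) already contains the error that it bounds. Theorem 6 has no such defect, and it describes convergence to $\bar x$ itself rather than to a neighborhood. However, its factor $1-t/2$ depends on ε, whereas μ does not. To retain that feature of [2], we also prove (12) on the neighborhood used there [2, Eq. (49)], with a constant independent of the iterates.

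**Proposition 8.** *In the setting of Section V-B, suppose that $\rho>0$ and $\|e^{(\ell)}\|_1\le\rho\min_{i\in T}|\bar x_i|$. Then (12) holds with $R_1=(6+1/\beta)R_0$.*

The proof is in Appendix B.

## VI. Discussion

The convergence results come from three choices of $y$ in (4). The current iterate gives descent and vanishing increments. A fixed feasible point gives stationarity of the limit points. For ν = 1, a point on the segment toward the minimizer gives an exponential rate. None of these steps uses EM theory, the continuity of $\mathcal M$, or any property of $A$. Assumptions on $A$ enter only in comparing $\bar x$ with the sparse signal and in obtaining a local factor independent of ε.

## Appendix A. Proof of Theorem 5

We apply the block argument of [10], [11] to the large entries of the error and bound the small entries separately.

Condition (6) is equivalent to $\sqrt{1-\delta_{m+s}}>(s/m)^{1/\nu-1/2}\sqrt{1+\delta_m}$. We can therefore choose $\theta\in(0,1)$ so that

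$$\alpha:=\theta^{-1/\nu}(s/m)^{1/\nu-1/2}\quad\text{satisfies}\quad d:=\sqrt{1-\delta_{m+s}}-\alpha\sqrt{1+\delta_m}>0.$$

There is $c=c(\theta,\nu)>0$ such that $\varphi(a)\ge\min\{\theta|a|^\nu,\,c\,\varepsilon^{\nu-2}a^2\}$ for all $a$. Indeed, after scaling to $\varepsilon=1$, the ratio $\varphi(a)/|a|^\nu$ tends to 1 at infinity, and $\varphi(a)/a^2$ has a positive lower bound on bounded sets.

Let $h:=\bar x-x$ and $T:=\operatorname{supp}x$. Since $f_\nu(\bar x)\le f_\nu(x)$ and $|\varphi(a)-\varphi(a')|\le|a-a'|^\nu$,

$$\sum_{i\notin T}\varphi(h_i)\le\|h_T\|_\nu^\nu\le H:=s^{1-\nu/2}\|h_T\|_2^\nu.$$

Write $h=g+p$, where $p$ keeps exactly the entries with $i\notin T$ and $\varphi(h_i)<\theta|h_i|^\nu$. Then

$$\theta\|g_{T^c}\|_\nu^\nu\le H,\qquad c\,\varepsilon^{\nu-2}\|p\|_2^2\le H.\tag{14}$$

Split $T^c$ into blocks $T_1,T_2,\dots$ of size $m$, the last possibly smaller, in decreasing order of $|g_i|$. Then $\|g_{T_{j+1}}\|_2\le m^{1/2-1/\nu}\|g_{T_j}\|_\nu$. Using $\nu\le1$ and (14),

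$$\sum_{j\ge2}\|g_{T_j}\|_2\le m^{1/2-1/\nu}\|g_{T^c}\|_\nu\le\alpha\|g_T\|_2.$$

By the triangle inequality, $\|Ag\|_2\ge d\|g_{T\cup T_1}\|_2$ and $\|g\|_2\le(1+\alpha)\|g_{T\cup T_1}\|_2$. Thus $\|g\|_2\le K\|Ag\|_2$ with $K:=(1+\alpha)/d$. Moreover $K\|A\|\ge1$, because $\|A\|\ge d$. As $\|Ah\|_2\le2\eta$, Eq. (14) yields

$$\|h\|_2\le2K\eta+2K\|A\|\,\|p\|_2\le2K\eta+2Kc^{-1/2}\|A\|(\sqrt s\,\varepsilon)^{1-\nu/2}\|h\|_2^{\nu/2}.$$

One of the last two terms is at least $\|h\|_2/2$. Hence either $\|h\|_2\le4K\eta$ or $\|h\|_2\le(4Kc^{-1/2}\|A\|)^{2/(2-\nu)}\sqrt s\,\varepsilon$. ∎

## Appendix B. Proof of Proposition 8

Put $\tau:=2D\sqrt s\,\eta$. For $y\in\mathcal C$ and $h=y-x$, property (11) gives

$$\|h_T\|_1\le\tau+\beta\|h_{T^c}\|_1.\tag{15}$$

If also $f_1(y)\le f_1(x)+\lambda$, then $\|y\|_1\le\|x\|_1+M\varepsilon+\lambda$, and so $\|h_{T^c}\|_1\le\|h_T\|_1+M\varepsilon+\lambda$. Together with (15), this gives

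$$\|y-x\|_1\le R_0+\frac{1+\beta}{1-\beta}\lambda.\tag{16}$$

In particular, $\|\bar x-x\|_1\le R_0$. Write $z=x^{(\ell)}$, $z^+=x^{(\ell+1)}$, $e=e^{(\ell)}$, $w=w(z)$ and $\xi=\min_{i\in T}|\bar x_i|$.

**Case 1: $\xi\le R_0$.** By descent, $f_1(z^+)\le f_1(z)\le f_1(\bar x)+\|e\|_1\le f_1(x)+\rho R_0$. Since $\mu<1$ forces $\rho<1-\beta$, Eq. (16) gives $\|z^+-x\|_1\le3R_0$. Hence $\|e^{(\ell+1)}\|_1\le4R_0$.

**Case 2: $\xi>R_0$.** We use the Cauchy–Schwarz argument of [1], comparing $z^+$ with $x$. For $i\in T$,

$$w_i|x_i|\le\frac{|\bar x_i|+R_0}{(1-\rho)|\bar x_i|}\le L:=\frac{1+R_0/\xi}{1-\rho}.$$

Let $h=z^+-x$. Taking $y=x$ in (3) gives $\|h\|_w^2\le-\langle x,h\rangle_w\le L\|h_T\|_1$. Also,

$$\sigma:=\sum_{i\notin T}w_i^{-1}\le\|z_{T^c}\|_1+M\varepsilon\le\|e\|_1+2R_0.$$

By Cauchy–Schwarz and (15),

$$\|h_{T^c}\|_1^2\le\sigma\|h\|_w^2\le\sigma L\beta\big(\|h_{T^c}\|_1+\tau/\beta\big),$$

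which implies $\|h_{T^c}\|_1\le\sigma L\beta+\tau/\beta$. Using (15) again,

$$\|e^{(\ell+1)}\|_1\le R_0+\|h\|_1\le R_0+\Big(2+\frac1\beta\Big)\tau+\mu\Big(1+\frac{R_0}\xi\Big)\big(\|e\|_1+2R_0\big).$$

The second term is at most $R_0/\beta$, because $\tau\le(1-\beta)R_0/2$. The third is at most $\mu\|e\|_1+5R_0$, because $\|e\|_1\le\xi$, $R_0<\xi$ and $\mu<1$. ∎
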